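\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=25mm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathcal P}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\relu}{ReLU}
\title{The number of features needed for classification\\ by balanced cut trees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A balanced tree halves each of $k$ classes at every node and leaves the
prediction to a local network. Any $k$ independent polynomial features
suffice to build such trees. We show that the number of fixed features
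needed to \emph{classify} with them in $\R^d$ is exactly $k+d-1$. Here
$k,d\ge2$, and the classes are equally likely, absolutely continuous and
of bounded support. Given at most $k+d-2$ semialgebraic features and any
bound on the local width, we construct classes with disjoint supports on
which every balanced tree, of any depth, is barely better than guessing.
A tree that halves only the pooled distribution classifies them almost
perfectly. The result covers hyperplane cuts in every dimension $d\ge2$
and circular cuts for three planar classes. Conversely, with $k+d-1$
suitable polynomial features, balanced trees with local networks of
bounded width approach the Bayes error for all classes. The same holds
for polynomial cuts of degree $2s+1$ whenever $k<\binom{d+s}{s}$.
\end{abstract}

\section{Introduction}

\subsection{Simultaneous bisection and balanced trees}

Consider $k$ classes of observations in $\R^d$, described by probability
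measures. Musin~\cite{Musin} proposed to classify them with a binary tree
whose cuts halve all the classes at once, and to place a small neural
network at each leaf. Such cuts are supplied by a classical
theorem~\cite{StoneTukey}.

\begin{theorem}[Polynomial ham-sandwich theorem]\label{thm:hs}
Given $m$ finite absolutely continuous measures on $\R^d$, every
$(m+1)$-dimensional space of polynomials contains a nonzero $g$ such that
$\{g>0\}$ and $\{g<0\}$ each carry half of every measure.
\end{theorem}

Fix polynomial features $\phi_1,\ldots,\phi_M$, linearly independent
together with the constant $1$, and let the cuts be their affine
combinations. If $M\ge k$, repeated use of the theorem gives balanced
trees of every depth~\cite[Theorem~2.2]{Musin}. Thus hyperplanes serve
for $d$ classes, and spheres, with hyperplanes as a limiting case, for
$d+1$ classes.

These trees are useful only if their leaves pose easier problems than
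the root. The passage from existence to useful local geometry is the main
question left open in~\cite{Musin}. That paper also asks how class
bisection compares with bisection of the total count. One might expect a
sufficiently deep and well chosen balanced tree to succeed always,
especially when $M$ is much larger than $k$. This is false.

\subsection{The number of features}

We call a family of features universal if, for all classes, balanced
trees with local networks of one fixed width come arbitrarily close to
the smallest possible error. Our main result is that the smallest
universal family of semialgebraic features has $k+d-1$ members.

With fewer features the failure is complete. There are perfectly
separable classes on which every balanced tree has error close to
$1-1/k$, unless some leaf carries a network of width proportional to that
of a successful global network. A small tolerance in the balance does not
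help. Yet bisection of the pooled distribution succeeds at logarithmic
depth, with constant predictions at the leaves.
Table~\ref{tab} gives the consequences for the usual families.

\begin{table}[htbp]
\centering\small
\begin{tabular}{llll}
\toprule
Cuts & Existence guaranteed & Not universal & Universal\\
\midrule
Hyperplanes & $k\le d$ & $k\ge2$ & ---\\
Spheres and hyperplanes & $k\le d+1$ & $k\ge3$ & $k=2$\\
Degree $t$, $M=\binom{d+t}{d}-1$ & $k\le M$ & $k\ge M-d+2$
 & $k<\binom{d+\lfloor(t-1)/2\rfloor}{d}$\\
\bottomrule
\end{tabular}
\caption{Balanced trees for $k\ge2$ classes in $\R^d$, $d\ge2$. The second
column is from~\cite{Musin}. The last two are proved here.}
\label{tab}
\end{table}

The threshold has a geometric explanation. In feature space the data lie
on a surface of dimension at most $d$, and a leaf is a convex set. Balance
can force this set to contain a simplex with $k$ distant vertices. If
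$(k-1)+d>M$, the plane of the simplex meets the surface along a curve, and
we show that the leaves must extend along such curves. If $(k-1)+d\le M$,
the intersection can be finite, and a leaf can shrink to a few points.

\subsection{Earlier work and scope of the paper}

The closest results are in the revised version~\cite{MusinRevised}
of~\cite{Musin}. Its Theorem~2.4 shows that the bisecting hyperplanes of
two ordered graphs with a common base distribution are vertical. Its
Proposition~2.7 exhibits two balanced trees for one pair of classes, whose
errors with affine leaves are zero and at least $1/8$. There the error
comes from a poor choice of bisectors; our lower bound applies to all
choices. For the consistency of median trees without a class constraint,
see~\cite[Chapter~20]{DGL}.

The proofs adapt several known ideas. The volume comparison behind the
lower bound is related to the cone estimates used to disintegrate Lebesgue
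measure along convex sets~\cite{CaravennaDaneri,BianchiniDaneri}. Here it
is carried out on a curved surface of arbitrary codimension. Flattening
cells by repeated bisection is the localization method of Payne and
Weinberger~\cite{PW}, Lov\'asz and Simonovits~\cite{LS}, and
Gromov~\cite{Gromov}. We measure progress by variance, in the spirit
of~\cite{Eldan}. For polynomials of low degree flattening alone is
insufficient, since a flat cell may contain a whole algebraic curve. We
remove these curves with the help of the same-type lemma of B\'ar\'any and
Valtr~\cite{BV}.

Throughout, the features are fixed before the classes are given. The lower
bound extends to finite samples when the leaves are not too small. The
positive results concern distributions and assert the existence of trees;
they do not provide a fitting algorithm. Section~\ref{sec:main} contains
the statements and proofs. Section~\ref{sec:last} discusses examples and
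remaining questions.

\section{Balanced trees with fixed features}\label{sec:main}

\subsection{Classes, trees and local networks}

Let $k,d\ge2$. By \emph{classes} we mean absolutely continuous probability
measures $\mu_1,\ldots,\mu_k$ on $\R^d$ with bounded supports. Their
average is denoted by $\mu$. The error of a classifier $\widehat y$ is
$k^{-1}\sum_i\mu_i\{\widehat y\ne i\}$, and its minimum over measurable
classifiers is the \emph{Bayes error}.

A family of $M$ features is a semialgebraic map $\phi:\R^d\to\R^M$.
Examples are polynomials and the outputs of a fixed ReLU network. At an
internal node of a tree, a point goes left if
$b+a^{\mathsf T}\phi(x)\le0$ and right otherwise, where $a,b$ depend on
the node. Write $C_v$ for the region of a node $v$ and $q(v)$ for its
depth. Then $C_v=\phi^{-1}(K_v)$ for a convex semialgebraic set
$K_v\subset\R^M$. Trees are finite unless stated otherwise. A tree is
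\emph{$\tau$-balanced} if
\[
 \bigl|2^{q(v)}\mu_i(C_v)-1\bigr|\le\tau
 \qquad\text{for all nodes $v$ and all $i$},
\]
and \emph{balanced} if this holds with $\tau=0$.

A network of width $w$ is a map
$h(x)=h_0(x)+\sum_{j=1}^w a_j\relu(\ell_j(x))$, where $h_0:\R^d\to\R^k$ and
$\ell_j:\R^d\to\R$ are affine, $a_j\in\R^k$, and $\relu(t)=\max\{t,0\}$.
Width zero means affine scores. Each leaf has its own network and predicts
the first class with the largest score.

\begin{definition}
The map $\phi$ is \emph{universal for $k$ classes} if there is $w$ with
the following property. For all classes $\mu_1,\ldots,\mu_k$ and every
$\varepsilon>0$, some balanced tree with local networks of width at most
$w$ has error within $\varepsilon$ of the Bayes error.
\end{definition}

\begin{theorem}[The number of features]\label{thm:main}
The least $M$ for which some semialgebraic map $\phi:\R^d\to\R^M$ is
universal for $k$ classes is $k+d-1$.
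\end{theorem}

The lower bound follows from Theorem~\ref{thm:lower}, and the upper bound
from Theorem~\ref{thm:upper}. We use standard properties of semialgebraic
sets~\cite{BCR}. In particular, a semialgebraic map is smooth on a dense
open set, and the members of a semialgebraic family have a uniformly
bounded number of connected components. We call the latter fact
\emph{uniform finiteness}. The volume of a set $E$ is $|E|$, and $\PP_t$
is the space of real polynomials of degree at most $t$ on $\R^d$.

\subsection{Convex regions that meet several fixed sets}

In this subsection and the next, $M\le k+d-2$, and constants in $O(\cdot)$
depend only on $\phi$ and $k$. If a feature agrees almost everywhere with
an affine combination of the others, we delete it. This changes the regions
of a tree only by null sets. We may therefore assume that the set
\[
 \Sigma=\{y\in\R^M: |\phi^{-1}(U)|>0
          \text{ for every open neighbourhood $U$ of }y\}
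\]
lies in no affine hyperplane.

The next lemma says that regions which all meet certain fixed sets must be
long in one direction. The direction is allowed to depend on the region,
and the estimate does not depend on the number of regions.

\begin{lemma}[Elongation of the regions]\label{lem:long}
After a translation and a permutation of the coordinates, there are a cube
$Q=[0,a]^d$, compact sets $A_1,\ldots,A_r$ of positive volume with
$0\le r\le k-1$, a closed cube $\Omega$ centred at $0$, a semialgebraic
family of smooth embeddings $\psi_z:\Omega\to\R^d$, and $\delta_0>0$, with
the following properties.
\begin{enumerate}
\item[(i)] The sets $Q,A_1,\ldots,A_r$ are pairwise disjoint. Each $\psi_z$
preserves the last coordinate, and $Q\subset\psi_z(\Omega/2)$. The Jacobians
$J_z=|\det D\psi_z|$ are bounded, bounded away from zero, and Lipschitz,
uniformly in $z$.
\item[(ii)] Let $\R^M$ be partitioned into finitely many convex
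semialgebraic sets $K_j$, and suppose that each $C_j=\phi^{-1}(K_j)$ meets
every $A_i$. Then there are parameters $z(j)$ such that the sets
\[
 E_j=\psi_{z(j)}^{-1}(C_j\cap Q),\qquad
 E_j^\delta=E_j+[-\delta,\delta]e_d
\]
satisfy $E_j^\delta\subset\Omega$ and
$\sum_j|E_j^\delta\setminus E_j|=O(\delta)$ for $0<\delta\le\delta_0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose the origin so that $\phi$ is smooth and has constant rank near it,
and subtract a constant so that $\phi(0)=0$. We shall construct a vector
$u\in\R^M$, a constant $\Lambda$, and embeddings $\psi_{z,t}$ with
$\psi_{z,0}=\psi_z$, depending smoothly on $(z,t)$ in a compact box, such
that
\begin{equation}\label{eq:push}
 \phi\bigl(\psi_{z(j),t}(E_j^\delta)\bigr)+tu\subset K_j
 \qquad\text{for }t=\Lambda\delta.
\end{equation}

This inclusion implies the estimate. The sets $\psi_{z(j),t}(E_j^\delta)$
are pairwise disjoint, because the $K_j$ are, and they lie within distance
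$O(\delta)$ of $Q$. Their total volume is thus at most $|Q|+O(\delta)$.
The Jacobians of $\psi_{z,t}$ and $\psi_z$ differ by a factor
$1+O(\delta)$. Hence
\[
 \sum_j\int_{E_j^\delta}J_{z(j)}\le|Q|+O(\delta),
 \qquad\text{whereas}\qquad
 \sum_j\int_{E_j}J_{z(j)}=|Q|.
\]
Subtraction proves (ii).

Suppose first that the rank $\rho$ of $D\phi$ is less than $d$. Take
$\rho$ features with independent differentials and complete them to a
local chart by $d-\rho$ coordinates, the last of which we number $x_d$.
Let every $\psi_{z,t}$ be the inverse $\psi$ of this chart on a small cube
$\Omega$. Since the rank is constant, $\phi\circ\psi$ does not depend on
the last variable. Thus (i) and \eqref{eq:push} hold with $r=0$ and $u=0$,
for small $a$ and $\delta_0$.

Now suppose that the rank is $d$, and put $r=M-d+1$. Then $1\le r\le k-1$.
Let $W$ be the span of $\partial_1\phi(0),\ldots,\partial_{d-1}\phi(0)$,
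identified with $\R^{d-1}$ by this basis. Complete it to a basis of $\R^M$
by points $z_1^0,\ldots,z_r^0\in\Sigma$, and set $u=\sum_iz_i^0$. For
$z=(z_1,\ldots,z_r)$ near $z^0$ and $y$ near $0$, there is a unique
expansion in $\R^{M+1}$ of the form
\[
 (y,1)=b_z(y)\Bigl[(P_z(y),1)+\sum_{i=1}^r\beta_{z,i}(y)\,(z_i,1)\Bigr],
 \qquad P_z(y)\in W,\quad b_z(y)>0.
\]
Its coefficients are smooth rational functions of $(z,y)$. Geometrically,
$P_z$ is the central projection from the affine span of the $z_i$. Suppose
that $P_z(y')=P_z(y)$ and $\beta_{z,i}(y')\ge\beta_{z,i}(y)$ for all $i$.
Then $(y',1)$ is a nonnegative combination of $(y,1)$ and the $(z_i,1)$,
so that
\begin{equation}\label{eq:conv}
 y'\in\operatorname{conv}\{y,z_1,\ldots,z_r\}.
\end{equation}

Define
\[
 \Theta_{z,t}(x)=\bigl(P_z(\phi(x)+tu),\,x_d\bigr)\in\R^d.
\]
At $(z,t,x)=(z^0,0,0)$ its derivative in $x$ is triangular with unit
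diagonal. By the inverse function theorem, $\Theta_{z,t}$ has a local
inverse $\psi_{z,t}$ on a fixed cube $\Omega$, for $z$ in a product
$Z_1\times\cdots\times Z_r$ of closed cubes centred at the $z_i^0$ and for
$|t|\le t_0$. This family is smooth and semialgebraic. Put
\[
 F_i(z,t,\xi)=\beta_{z,i}\bigl(\phi(\psi_{z,t}(\xi))+tu\bigr).
\]
Since $(tu,1)=(1-rt)(0,1)+t\sum_i(z_i^0,1)$, we have $\psi_{z^0,t}(0)=0$
and $F_i(z^0,t,0)=t/(1-rt)$. After shrinking $\Omega$, the $Z_i$ and $t_0$,
we therefore have, for a suitable constant $\Lambda$,
\begin{equation}\label{eq:der}
 \partial F_i/\partial t\ge1/2,\qquad
 |\partial F_i/\partial\xi_d|\le\Lambda/2.
\end{equation}

We may assume that the $Z_i$ are disjoint and miss $0$. As
$\Theta_{z,0}(0)=0$, we can take $Q$ so small that
$Q\subset\psi_z(\Omega/2)$ for all $z$ and $\phi(Q)$ misses every $Z_i$.
Since $z_i^0\in\Sigma$, there is a compact set $A_i\subset\phi^{-1}(Z_i)$ of
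positive volume. This gives (i). Choose $\delta_0$ so that
$\Lambda\delta_0\le t_0$ and
$\Omega/2+[-\delta_0,\delta_0]e_d\subset\Omega$.

Given a partition as in (ii), choose $z=z(j)$ with
$z_i\in K_j\cap\phi(A_i)$ for every $i$. Let $\xi\in E_j$, $|s|\le\delta$
and $t=\Lambda\delta$. The points
\[
 y=\phi(\psi_z(\xi))\in K_j,\qquad
 y'=\phi(\psi_{z,t}(\xi+se_d))+tu
\]
have the same projection $(\xi_1,\ldots,\xi_{d-1})$ under $P_z$. By
\eqref{eq:der}, $F_i(z,t,\xi+se_d)\ge F_i(z,0,\xi)$ for every $i$. Hence
$y'\in K_j$ by \eqref{eq:conv} and convexity. This is \eqref{eq:push}.
\end{proof}

A long region cannot distinguish between fine stripes that cross it. For an
integer $N$ put $\delta=a/N$. Let $S_i$ be the set of $x\in Q$ for which
the fractional part of $x_d/\delta$ lies in
$[\frac{4i-3}{4k},\frac{4i-1}{4k}]$. The compact sets $S_1,\ldots,S_k$ are
disjoint, and each consists of $N$ stripes. Let $\lambda$ and $\lambda_i$
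be the uniform probability measures on $Q$ and $S_i$.

Call a semialgebraic set $Y\subset\R^d$ \emph{$L$-simple} if, for every
$z$, the intersection of $\psi_z^{-1}(Y)$ with each line parallel to $e_d$
has at most $L$ components.

\begin{lemma}[Equidistribution of the stripes]\label{lem:stripes}
Let $\delta\le\delta_0$ and $L\ge1$. For a partition as in
Lemma~\ref{lem:long}(ii), any $L$-simple sets $Y_j$, and every $i$,
\[
 \sum_j|\lambda_i(C_j\cap Y_j)-\lambda(C_j\cap Y_j)|=O(L\delta).
\]
\end{lemma}

\begin{proof}
On $Q$ the density of $\lambda_i-\lambda$ is $\sigma(x_d)$, where $\sigma$
has period $\delta$, has mean zero, and is $O(1)$. With
$Y_j'=\psi_{z(j)}^{-1}(Y_j)$, the $j$th difference equals
\[
 \int_{E_j\cap Y_j'}\sigma(\xi_d)J_{z(j)}(\xi)\,d\xi.
\]
Divide each line parallel to $e_d$ into the periods
$m\delta\le\xi_d<(m+1)\delta$. Replace $E_j$ by the union of the periods
that meet it. This union lies in $E_j^\delta$, so the integral changes by
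$O(|E_j^\delta\setminus E_j|)$.

A period contained in $Y_j'$ contributes $O(\delta^2)$ to the integral
along its line, since the Jacobian is Lipschitz. Together these periods
contribute $O(\delta|E_j^\delta|)$. At most $4L$ periods on a line meet both
$Y_j'$ and its complement, and they contribute $O(L\delta)$. Only lines
meeting $E_j$ matter, and on each of them $E_j^\delta\setminus E_j$ has
length at least $2\delta$. By Fubini's theorem these periods contribute
$O(L|E_j^\delta\setminus E_j|)$ in total. Now sum over $j$, using
Lemma~\ref{lem:long} and $\sum_j|E_j|=O(1)$.
\end{proof}

\subsection{Classes on which every balanced tree fails}

We place class $i$ on $S_i$, except that for $i\le r$ a small part of it is
moved to $A_i$. It remains to show that balance forces almost all regions
to meet these small parts.

\begin{theorem}[Failure with $k+d-2$ features]\label{thm:lower}
Let $\phi:\R^d\to\R^M$ be semialgebraic, with $M\le k+d-2$, and let
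$0<\tau\le1/8$. There is $c=c(\phi,k,\tau)>0$ such that for every $N\ge1$
there are $k$ classes with disjoint compact supports and the following
properties.
\begin{enumerate}
\item[(a)] Every $\tau$-balanced tree, of any depth, whose local networks
have width at most $cN-1$ has error at least $1-1/k-5\tau$.
\item[(b)] A single network of width $2kN$ has error at most $4\tau$.
\item[(c)] For every $H$, a tree of depth $H$ that bisects $\mu$ by
thresholds on one coordinate, and has constant predictions at its leaves,
attains error at most $4\tau+kN2^{-H}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\alpha_i$ be the uniform probability measure on $A_i$, and set
\[
 \mu_i=(1-4\tau)\lambda_i+4\tau\alpha_i\quad(i\le r),\qquad
 \mu_i=\lambda_i\quad(i>r).
\]
In particular $\mu_k=\lambda_k$.

For (b), take a continuous piecewise linear function of $x_d$ that equals
the $i$th basis vector of $\R^k$ on $S_i$. It needs at most $2kN$
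breakpoints and misclassifies no point of the stripes. For (c), divide
space into $2^H$ slabs of equal $\mu$-mass by thresholds on $x_d$. A slab
that meets two stripes contains one of the fewer than $kN$ gaps between
them. Thus fewer than $kN$ slabs do so. In every other slab predict the
class of its stripe, if it has one.

For (a), let the local widths be at most $w$, where $1\le w+1\le cN$. Then
$\delta\le(w+1)\delta\le ac$, and we may assume $ac\le\delta_0$. By uniform
finiteness, halfspaces, the sides of cuts, and the decision regions of
affine scores are all $O(1)$-simple. Consider a segment of $\Omega$
parallel to $e_d$, mapped into $\R^d$ by $\psi_z$. The $w$ neurons of a
network divide it into $O(w+1)$ points and intervals, on each of which the
network agrees with an affine function of $x$. Consequently the set
$Y_{v,i}$ on which the network of a leaf $v$ predicts $i$ is
$O(w+1)$-simple.

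Prune the tree from the root downwards: keep a cut if both children meet
every $A_i$, and otherwise stop at that node. The terminal nodes form a
partition to which Lemma~\ref{lem:stripes} applies. Call a terminal node
\emph{stopped} if it was not a leaf of the original tree.

A stopped node $v$ of depth $q$ has a child $v'$ whose region misses some
$A_i$. Since the tree is $\tau$-balanced,
\[
 \lambda_i(C_{v'})=\frac{\mu_i(C_{v'})}{1-4\tau}
 \ge\frac{1-\tau}{1-4\tau}\,2^{-q-1}\ge(1+3\tau)2^{-q-1},
 \qquad
 \lambda_k(C_{v'})\le(1+\tau)2^{-q-1}.
\]
Hence $\tau2^{-q}\le\sum_{l=1}^k|\lambda_l(C_{v'})-\lambda(C_{v'})|$. The
region $C_{v'}$ is the intersection of $C_v$ with one side of a cut.
Lemma~\ref{lem:stripes} therefore gives $\sum2^{-q(v)}=O(\delta/\tau)$,
where the sum is over the stopped nodes. Their total $\mu$-mass is also
$O(\delta/\tau)$.

The other terminal nodes are original leaves. Summing over them and using
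the lemma again, we obtain
\[
 \sum_v\mu_i(C_v\cap Y_{v,i})
 \le4\tau+\sum_v\lambda(C_v\cap Y_{v,i})+O((w+1)\delta).
\]
The sets $C_v\cap Y_{v,i}$ are disjoint, so their $\lambda$-masses add up
to at most one. Averaging over $i$ and including the stopped nodes, we see
that the probability of a correct prediction is at most
\[
 \frac1k+4\tau+O\bigl((w+1)\delta+\delta/\tau\bigr)
 =\frac1k+4\tau+O(c/\tau).
\]
For small $c$ the last term is at most $\tau$.
\end{proof}

The Bayes error of these classes is zero, so $\phi$ is not universal.
The only property of the local networks used in the proof is that their
decision regions are $L$-simple with $L/N$ small. By uniform finiteness,
conclusion (a) therefore also holds, for large $N$, for local ReLU networks
of any fixed deep architecture, even if they receive $\phi(x)$ as an
additional input.

\subsection{Finite samples}

The tolerance in Theorem~\ref{thm:lower} allows us to pass to trees that
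bisect a training sample exactly, as in~\cite{Musin}.

\begin{corollary}[Exact bisection of a sample]\label{cor:sample}
Draw $n\ge2$ independent observations from each class of
Theorem~\ref{thm:lower}. There is $c'=c'(M,k,\tau)$ such that the following
holds with probability at least $1-1/n$. Every tree that halves each class
sample at every cut, and keeps at least $c'\log^2n$ observations of each
class in every leaf, is $\tau$-balanced. Hence its error on new
observations is at least $1-1/k-5\tau$ for all local networks of width at
most $cN-1$.
\end{corollary}

\begin{proof}
Every node is the preimage of an intersection of at most $\log_2n$
halfspaces in $\R^M$. Such sets have at most
$S=(2n+1)^{(M+1)\log_2n}$ traces on $2n$ points. Let $\widehat\mu_i$ be the
empirical measures and put $\theta=2\sqrt{\log(8knS)/n}$. The relative
Vapnik--Chervonenkis inequalities~\cite[Theorem~5.1]{BBL} state that each
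of the bounds
\[
 \mu_i(C)-\widehat\mu_i(C)\le\theta\sqrt{\mu_i(C)},\qquad
 \widehat\mu_i(C)-\mu_i(C)\le\theta\sqrt{\widehat\mu_i(C)}
\]
holds for all these sets $C$, except with probability at most $1/(2kn)$.
Assume that all $2k$ bounds hold. At every node
$\widehat\mu_i(C_v)=2^{-q(v)}\ge c'\log^2n/n$, so
$\theta\le\frac\tau2\,2^{-q(v)/2}$ if $c'$ is large. Thus
$y=2^{q(v)}\mu_i(C_v)$ satisfies $1-y\le\tau/2$ and $y-1\le\tau\sqrt y/2$,
which imply $|y-1|\le\tau$.
\end{proof}

\subsection{Flattening the leaves}

From now on the features are polynomials, $1,\phi_1,\ldots,\phi_M$ are
linearly independent, and $Q$ denotes a closed cube containing the supports
of the classes. The probability measures on $Q$ form a compact metrizable
space under weak convergence.

If a tree bisects a probability measure $\nu$ on $Q$ at every node, write
$\nu_v=2^{q(v)}\nu|_{C_v}$. In an infinite complete tree, choose a branch
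$\omega$ by fair coin tosses. Along it, $\int f\,d\nu_v$ is a bounded
martingale for each continuous $f$. Applying martingale convergence to a
countable dense set of functions shows that $\nu_v$ almost surely converges
weakly to a probability measure $\nu_\omega$.

\begin{lemma}[Flat limits]\label{lem:flat}
Let $\nu_1,\ldots,\nu_m$ be absolutely continuous probability measures on
$Q$, with $m\le M$. There is an infinite tree bisecting all of them such
that, almost surely, $\phi$ maps the union of the supports of
$\nu_{1,\omega},\ldots,\nu_{m,\omega}$ into an affine subspace of dimension
at most $m-1$.
\end{lemma}

\begin{proof}
Let $\nu$ be the average of the measures, and let $R=\diam\phi(Q)$. At a
node $v$, let $\gamma_v$ be the $m$th largest eigenvalue of the covariance
matrix of $\phi$ under $\nu_v$. Theorem~\ref{thm:hs} gives a common
bisector $g=b+a^{\mathsf T}\phi$ with $a$ in the span of the first $m$
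eigenvectors. A nonzero constant is not a bisector, so we can take
$\|a\|=1$. Since $g$ changes sign on $Q$, we have $|g|\le R$ there.

The means of $\phi$ in the two children differ from the mean at $v$ by
opposite vectors $\pm\Delta_v$, and
\[
 \|\Delta_v\|\ge|a^{\mathsf T}\Delta_v|=\int|g|\,d\nu_v
 \ge\frac1R\int g^2\,d\nu_v\ge\frac{\gamma_v}R.
\]
Martingale increments are orthogonal, so
$\E\sum_{v\in\omega}\|\Delta_v\|^2\le R^2$. Thus $\gamma_v\to0$ along
almost every branch. The covariance matrix of $\phi$ under $\nu_\omega$
then has rank at most $m-1$. Since $\nu_\omega$ is the average of the
$\nu_{i,\omega}$, the assertion follows.
\end{proof}

For an integer $B\ge2$ put
\[
 \Phi_B(\nu)=\min_{p_1,\ldots,p_B\in Q}
 \int\dist(x,\{p_1,\ldots,p_B\})\,d\nu(x).
\]
This function is weakly continuous. It vanishes exactly on the measures
supported on at most $B$ points. For a balanced tree $T$ let
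$\Phi_B(T)=\sum_v2^{-q(v)}\Phi_B(\mu_v)$, summed over the leaves.

\begin{lemma}[Leaves near a few points]\label{lem:few}
If $\inf_T\Phi_B(T)=0$, then balanced trees with local networks of width at
most $B-2$ come arbitrarily close to the Bayes error.
\end{lemma}

\begin{proof}
Let $\eta_i=k^{-1}d\mu_i/d\mu$ be the conditional class probabilities.
Choose a continuous $f:Q\to\R^k$ with
$\int\|\eta-f\|_\infty\,d\mu<\varepsilon$, and put
\[
 G(\nu)=\inf_h\int\min\{1,\|h-f\|_\infty\}\,d\nu,
\]
where $h$ ranges over networks of width at most $B-2$. Such a network can
agree with $f$ at any $B$ points: project them injectively to a line and
interpolate linearly. Thus $G=0$ where $\Phi_B=0$. As an infimum of
continuous functions, $G$ is upper semicontinuous. The set
$\{G\ge\varepsilon\}$ is therefore compact, and $\Phi_B\ge\kappa$ on it for
some $\kappa>0$. It follows that $G\le\varepsilon+\Phi_B/\kappa$.

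Take $T$ with $\Phi_B(T)\le\varepsilon\kappa$, and at each leaf take a
network $h_v$ within $\varepsilon$ of the infimum $G(\mu_v)$. The excess
over the Bayes error is the $\mu$-integral of
$\max_i\eta_i-\eta_{\widehat y}$. On $C_v$ this quantity is at most
$2\|\eta-f\|_\infty+2\min\{1,\|h_v-f\|_\infty\}$. Hence the excess is at
most $8\varepsilon$.
\end{proof}

\begin{proposition}[A criterion for universality]\label{prop:crit}
Let $M\ge k$ and $B\ge2$. If the preimage under $\phi$ of every
$(k-1)$-dimensional affine subspace has at most $B$ points, then $\phi$ is
universal for $k$ classes, with local width $B-2$.
\end{proposition}

\begin{proof}
Apply Lemma~\ref{lem:flat} to the classes. Almost surely
$\Phi_B(\mu_\omega)=0$. By bounded convergence, the truncations $T_H$ of
the tree at depth $H$ satisfy $\Phi_B(T_H)\to0$. Now apply
Lemma~\ref{lem:few}.
\end{proof}

\subsection{A universal family of the smallest size}

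\begin{theorem}[Success with $k+d-1$ features]\label{thm:upper}
Let $t=d(k+d)$. For almost every $g=(g_1,\ldots,g_{k-1})\in\PP_t^{\,k-1}$,
the map $\phi(x)=(x,g(x))\in\R^{k+d-1}$ is universal for $k$ classes.
\end{theorem}

\begin{proof}
For almost every $g$, the features and the constant $1$ are linearly
independent. An affine subspace of dimension $k-1$ in $\R^{k+d-1}$ is
defined by $d$ independent affine equations, with $d(k+d)=t$ coefficients
in all. Fix these coefficients. After row operations, the preimage of the
subspace is given by $f_1=\cdots=f_d=0$, where for some $j$ the functions
$f_1,\ldots,f_j$ are affine and linearly independent, and
\[
 f_i=\ell_i+a_i^{\mathsf T}g\qquad(j<i\le d),
\]
with affine $\ell_i$ and linearly independent vectors $a_i$. The map
$g\mapsto(f_{j+1},\ldots,f_d)$ is an affine surjection onto
$\PP_t^{\,d-j}$.

Let $V_i$ be the real zero set of $f_1,\ldots,f_i$, so that
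$\dim V_j\le d-j$. If $V_d$ is infinite, there is a first $i>j$ with
$\dim V_i>d-i$. Then $f_i$ vanishes on an irreducible component of
$V_{i-1}$ of dimension $d-i+1\ge1$. Any $t+1$ distinct points impose
independent conditions on $\PP_t$. Thus, once the earlier polynomials are
fixed, $f_i$ lies in a finite union of subspaces of codimension at least
$t+1$.

For fixed coefficients, the tuples $g$ with an infinite preimage therefore
form a set of codimension at least $t+1$. The condition is semialgebraic in
$g$ and the $t$ coefficients together, so the union of these sets has
codimension at least one. For $g$ outside this union all the preimages are
finite. By uniform finiteness their sizes are bounded, and
Proposition~\ref{prop:crit} applies.
\end{proof}

This completes the proof of Theorem~\ref{thm:main}. In addition to the
coordinates, $k-1$ features can suffice, and $k-2$ semialgebraic features
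never do.

\subsection{All polynomials of a given degree}

If the cuts range over all of $\PP_t$, a line in $\R^d$ is mapped into an
affine subspace of dimension $t$. Proposition~\ref{prop:crit} then requires
$t\ge k$, although bisection needs only a degree of order $k^{1/d}$. We
show that classification is possible with a degree of the smaller order.
Put $D=\dim\PP_s=\binom{d+s}{s}$ and $t=2s+1$.

\begin{theorem}[Doubling the degree]\label{thm:poly}
If $k<D$, the nonconstant monomials of degree at most $2s+1$ are universal
for $k$ classes, with a local width depending only on $d$ and $s$.
\end{theorem}

Call sets $U_1,\ldots,U_D\subset\R^d$ \emph{independent} if no nonzero
member of $\PP_s$ has a zero in each of them. The first lemma is a form of
the same-type lemma~\cite{BV}; we include its short proof.

\begin{lemma}\label{lem:same}
For every absolutely continuous probability measure $\nu$ on $Q$ there are
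independent compact sets $U_1,\ldots,U_D\subset Q$, each of measure at
least $c_0=2^{-2^D-1}$.
\end{lemma}

\begin{proof}
Start with $U_j=Q$ and treat the sign vectors $\sigma\in\{\pm1\}^D$ in
turn. Theorem~\ref{thm:hs} gives a nonzero $p_\sigma\in\PP_s$ that bisects
$\nu$ on each of $U_1,\ldots,U_{D-1}$. Choose its sign so that
$\sigma_Dp_\sigma>0$ on at least half of the mass of $U_D$, and replace
each $U_j$ by $U_j\cap\{\sigma_jp_\sigma>0\}$. At the end, pass to compact
subsets with at least half of the remaining mass.

Let $x_j\in U_j$. A nontrivial relation $\sum_jb_jp(x_j)=0$ cannot hold for
all $p\in\PP_s$, since the sum is positive for $p=p_\sigma$ when all
$\sigma_jb_j\ge0$. Thus the $D$ evaluations form a basis of the dual space
of $\PP_s$.
\end{proof}

\begin{lemma}\label{lem:rank}
If $U_1,\ldots,U_D$ are independent and each has more than $t^d$ points,
then the restriction of $\PP_t$ to their union $U$ has dimension at least
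$2D$.
\end{lemma}

\begin{proof}
Let $V\subset\mathbb C^d$ be the common zero set of the members of $\PP_t$
that vanish on $U$. By B\'ezout's inequality, a set defined by polynomials
of degree at most $t$ has at most $t^d$ isolated
points~\cite[Section~12.3]{Fulton}. Hence each $U_j$ contains a point $x_j$
on an irreducible complex algebraic curve $\Gamma_j\subset V$. Choose a
real linear form $\ell$ that is nonzero at the finitely many points at
infinity of these curves. Then $\|x\|/|\ell(x)|$ stays bounded as
$x\to\infty$ along any of them.

Suppose that $p_1,p_2\in\PP_s$ and $p_1+\ell^{s+1}p_2$ vanishes on $U$.
This polynomial belongs to $\PP_t$, so it vanishes on $V$. Therefore
$p_2=-p_1/\ell^{s+1}$ tends to zero at infinity on each $\Gamma_j$. A
polynomial bounded on an irreducible complex affine curve is constant on
it, and such a curve is unbounded. Thus $p_2$, and then $p_1$, vanish on
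every $\Gamma_j$, and in particular at $x_1,\ldots,x_D$. Independence gives
$p_1=p_2=0$. The map $(p_1,p_2)\mapsto(p_1+\ell^{s+1}p_2)|_U$ is therefore
injective.
\end{proof}

The idea of the remaining argument is to refine the tree until further cuts
hardly change a typical leaf. If this leaf were spread over many locations,
we could add $D$ auxiliary classes inside it and flatten. All the locations
would survive, and the limit would violate Lemma~\ref{lem:rank}.

\begin{proof}[Proof of Theorem~\ref{thm:poly}]
Since $\PP_t\supset\PP_s\oplus x_1^{s+1}\PP_s$, the number of features
satisfies $M\ge2D-1\ge k+D$. Fix an integer $B>4t^d/c_0$. By
Lemma~\ref{lem:few} it suffices to show that $\inf_T\Phi_B(T)=0$. Suppose
instead that $\Phi_B(T)\ge2\gamma>0$ for all balanced trees. Then in each
of them the leaves with $\Phi_B(\mu_v)\ge\gamma$ have total mass at least
$\gamma/\diam Q$.

Take a sequence $(f_l)$ dense in the unit ball of $C(Q)$, and define
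\[
 \|\nu\|^2=\sum_{l\ge1}2^{-l}\Bigl(\int f_l\,d\nu\Bigr)^2,\qquad
 \Psi(T)=\sum_{v\text{ leaf}}2^{-q(v)}\|\mu_v\|^2\le1.
\]
This norm comes from an inner product and metrizes weak convergence of
probability measures on $Q$. For a leaf $v$ let
\[
 \kappa(v)=\sup\sum_{v'}2^{q(v)-q(v')}\|\mu_{v'}-\mu_v\|^2,
\]
where the supremum is over finite balanced subtrees attached at $v$, and
$v'$ runs over their leaves. The measure $\mu_v$ is the weighted mean of
the $\mu_{v'}$. Attaching a subtree therefore increases $\Psi$ by
$2^{-q(v)}$ times the displayed sum, and
\[
 \sum_v2^{-q(v)}\kappa(v)\le\sup_{T'}\Psi(T')-\Psi(T).
\]
Letting $\Psi(T)$ approach its supremum, we find a sequence of leaves
$v_n$, in different trees, with $\kappa(v_n)\to0$ and
$\Phi_B(\mu_{v_n})\ge\gamma$. Along a subsequence $\mu_{v_n}$ converges to
a measure $\mu_*$ whose support has more than $B$ points.

Choose continuous functions $g_1,\ldots,g_B\ge0$ with disjoint supports
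and $\int g_b\,d\mu_*=1$, and put $g=\sum_bg_b$. Fix $v=v_n$ with $n$ so
large that every probability measure $\pi$ on $Q$ with
$\|\pi-\mu_v\|^2\le\kappa(v)$ satisfies
\begin{equation}\label{eq:bumps}
 \tfrac12\le\int g_b\,d\pi\le2\qquad(1\le b\le B).
\end{equation}
In particular $\int g\,d\mu_v\ge B/2$. Apply Lemma~\ref{lem:same} to the
probability measure proportional to $g\mu_v$, and let $\nu_j$ be its
normalized restriction to $U_j$. Then
\begin{equation}\label{eq:dom}
 \nu_j\le\frac2{c_0B}\,g\mu_v\qquad(1\le j\le D).
\end{equation}

Apply Lemma~\ref{lem:flat} to $\nu_1,\ldots,\nu_D$ together with the $k$
normalized restrictions of the classes to $C_v$. The result is an infinite
balanced subtree at $v$. Denote its limits of $\mu_v$ by $\mu_\omega$. By
the definition of $\kappa$ and bounded convergence,
$\E\|\mu_\omega-\mu_v\|^2\le\kappa(v)$. Hence there is a branch $\omega$
on which all the limits exist, the conclusion of Lemma~\ref{lem:flat}
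holds, and $\pi=\mu_\omega$ satisfies \eqref{eq:bumps}.

Both $\nu_j$ and $\mu_v$ are halved at every cut, and $g$ is continuous.
Thus \eqref{eq:dom} passes to the limit:
$\nu_{j,\omega}\le\frac2{c_0B}\,g\mu_\omega$. At any point $x$ at most one
$g_b$ is nonzero, so \eqref{eq:bumps} gives
\[
 \nu_{j,\omega}(\{x\})\le\frac4{c_0B}<t^{-d}.
\]
The support of $\nu_{j,\omega}$ therefore has more than $t^d$ points, and
it lies in $U_j$. By Lemma~\ref{lem:rank}, the restriction of $\PP_t$ to
the union of these supports has dimension at least $2D$. By
Lemma~\ref{lem:flat}, it has dimension at most $k+D<2D$. This contradiction
proves the theorem.
\end{proof}

\section{Examples and future work}\label{sec:last}

\subsection{Hyperplanes and spheres}

For hyperplane cuts $M=d$, so Theorem~\ref{thm:lower} applies to two
classes in any dimension $d\ge2$. The example consists of alternating
stripes in a cube and one distant piece of the first class, of mass
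$4\tau$. Without that piece, the pooled median cuts between the periods
would themselves be balanced when $N$ is a power of two, and affine leaves
would make no errors. Thus moving an arbitrarily small fixed fraction of
one class raises the best error of a balanced tree with affine leaves from
zero to nearly $1/2$, once $N$ is large.

One more feature removes the obstruction for two classes. A line meets the
paraboloid $\{(x,\|x\|^2)\}$ in at most two points. By
Proposition~\ref{prop:crit}, balanced trees with spherical and hyperplane
cuts and \emph{affine} leaves approach the Bayes error for every pair of
classes. For three classes Theorem~\ref{thm:lower} applies again, and it
does so for any one fixed quadratic form added to the coordinates. These
are worst-case statements, compatible with the favourable experiments
in~\cite{Musin,MusinRevised}.

\subsection{Questions for further work}

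\paragraph{The least universal degree.}
Let $s$ be the least integer with $k<\binom{d+s}{s}$.
Theorems~\ref{thm:lower} and~\ref{thm:poly} place the least universal
degree between $s$ and $2s+1$. We have not determined it exactly. Is the
full space $\PP_t$ universal whenever it has $k+d-1$ nonconstant monomials?
The first cases left open here are conic cuts for three or four planar
classes.

\paragraph{Depth, width and estimation.}
The positive results use compactness and give no rate in the depth. The
local width in Theorem~\ref{thm:poly} is doubly exponential in $D$. It
would be useful to know whether a width of order $k$ suffices, and how many
observations are needed to find a good tree from a sample.

\end{document}
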